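\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\def\f{Fr\'echet }

\title{Sharp Lower Bounds for Representing Linear Models\\ by Weighted \f Means of Training Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many regression methods for metric space-valued outputs, including the deep learning method E2M, predict by a weighted \f mean of the training outputs. We determine how far the regression function can be from every such mean. There are $n$ observations, the inputs are uniform on $[0,1]^p$, the outputs lie in a bounded Hadamard space, and the regression function is an isometric embedding of the cube. In a Hilbert space this is a linear model, and suitable weights give squared error $O(1/n)$ at interior points. In general the worst-case order is $n^{-1/(p+1)}$. The lower bound holds at all inputs at once and for all real weights summing to one, even if an oracle chooses them. The extremal space depends on $n$, but a single compact space and model attain the bound up to a factor $\log^2n$. For positive-definite matrices with the affine-invariant metric and nonnegative weights, the worst-case order is $n^{-2/(p+2)}$ when the matrix size may grow. A fixed analytic model of $6p\times6p$ matrices already forces an error of order at least $n^{-4/p}$. In the extremal Hadamard example, a second layer of \f means restores the rate $1/n$ on the central subcube.
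\end{abstract}

\section{Introduction}
When outputs cannot be added, they can often still be averaged. Given training pairs $(X_i,Y_i)$ with outputs in a metric space $(\Omega,d)$, one chooses weights $w_i(x)$ and predicts by a minimizer of $\sum_iw_i(x)d^2(\cdot,Y_i)$. Much of the progress in regression for random objects has come from better weights. In the E2M method of \citet{zhou26} the weights are produced by a neural network and trained end to end.

\citet{zhou26} prove a universal approximation theorem for targets that are already of the form $\mu\circ w$. Here $w$ is a continuous weight function and $\mu$ is the weighted \f mean of the training outputs, which they call anchors. They also propose to use a random set of anchors whose size does not grow with the sample. Both points lead to the same question. How far can the true conditional \f mean be from the range of $\mu$? No increase in network size or training time can reduce this part of the error.

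We answer the question for the simplest nonconstant targets, the analogues of linear functions. In a Hilbert space a linear function can be averaged over a window of constant size without bias, so the squared error is $O(1/n)$ for every input dimension $p$. Nonpositive curvature is usually favorable to averaging, since means are unique and converge at the parametric rate. Nevertheless, we show that it can create a curse of dimensionality for linear targets. Table~\ref{tab:rates} gives the exact orders.

\begin{table}[ht]
\centering
\caption{Worst-case expected squared distance from $m(x)$ to the weighted \f means of $n$ training outputs. The inputs are uniform on $[0,1]^p$, the regression function $m$ is isometric, and $x\in[1/4,3/4]^p$. The output space has diameter at most $14\sqrt p$ and unrestricted dimension. Upper and lower bounds match up to constants depending on $p$.}
\label{tab:rates}
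\medskip
\begin{tabular}{llcc}
\toprule
Output space & Weights & Error & Random anchors for error $\epsilon^2$\\
\midrule
Convex set in a Hilbert space & nonnegative & $n^{-1}$ & $\epsilon^{-2}$\\
SPD matrices, affine-invariant & nonnegative & $n^{-2/(p+2)}$ & $\epsilon^{-(p+2)}$\\
Hadamard space & nonnegative or real & $n^{-1/(p+1)}$ & $\epsilon^{-(2p+2)}$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item For each large $n$ we construct a compact Hadamard space and a model with an isometric regression function. With high probability, every weighted \f mean of the training outputs has squared distance at least $cn^{-1/(p+1)}$ from the entire regression surface (Theorem~\ref{thm:main}). Negative weights are allowed. The order is optimal, and it is slower even than the Euclidean minimax rate $n^{-2/(p+2)}$ for arbitrary Lipschitz functions. One fixed model attains it up to $\log^2n$ (Corollary~\ref{cor:fixed}).
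\item We show that the obstruction occurs in a standard output space. For symmetric positive-definite (SPD) matrices of growing size with the affine-invariant metric, the exact order for nonnegative weights is $n^{-2/(p+2)}$. For a fixed analytic model of $6p\times6p$ matrices, the hypothesis $m=\mu\circ w$ fails for every $n$ and at every point that is not a training input (Theorem~\ref{thm:spd}).
\item We separate one \f mean layer from two. In the model of Theorem~\ref{thm:main}, two successive layers with weights depending only on the inputs have squared error $O(1/n)$ on $[1/4,3/4]^p$, with high probability (Theorem~\ref{thm:two}). The slow rate in that model is therefore caused by the architecture.
\end{itemize}

\section{Related Work}
\paragraph{Prediction by weighted means.} Besides E2M, kernel regression \citep{hein09} uses nonnegative weights on the training outputs. Global and local \f regression \citep{petersen19} use real weights summing to one. Forest-weighted regression \citep{qiu24} and the deep methods of \citet{iao25} and \citet{kim25} also end with a single weighted mean. The method of \citet{matabuena26} returns one training output, which is a special case. Theorem~\ref{thm:main} applies to all of these when the final minimization over $\Omega$ is exact.

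\paragraph{Rates for \f regression.} \citet{petersen19} and \citet{schoetz22} obtain Euclidean rates under entropy conditions and smoothness of conditional densities. The closest upper bound is due to \citet{schoetz26}. It needs no entropy condition and gives $n^{-2/(p+2)}$ in Hadamard spaces when the conditional law is Lipschitz in the Wasserstein distance $W_1$. Our main theorem shows that this hypothesis cannot be replaced by linearity of the regression function, for any choice of weights. Classical minimax lower bounds \citep{stone82} are of a different kind. They use the fact that the target is unknown, so they do not constrain oracle weights.

\paragraph{The set of weighted means.} The range of $\mu$ has been studied as a barycentric simplex \citep{kleiner99}, as the locus of the \f mean \citep{nye17} and, with real weights, as a barycentric subspace \citep{pennec18}. It is known that \f means violate the tower rule \citep{mccormack22}. For an extension of E2M, \citet{yuan26} use the distance to the range of $\mu$ as a lower bound on the error, and they obtain upper bounds from the distance to the nearest anchor. To our knowledge, the worst-case order of the distance from a linear regression function to the range of $\mu$ has not previously been determined in curved spaces.

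\section{Preliminaries}
A Hadamard space is a complete CAT(0) space. All spaces below are separable. A probability measure $P$ with bounded support has a unique \f mean $b(P)$, which lies in every closed convex set containing the support. By \citet[Proposition 4.4 and Theorem 6.3]{sturm03},
\begin{gather}
\int\{d^2(z,y)-d^2(b(P),y)\}\,P(dy)\ge d^2(z,b(P))\quad\text{for all }z,\label{eq:var}\\
d(b(P),b(P'))\le W_1(P,P').\label{eq:con}
\end{gather}
Products carry the $\ell_2$ product metric, so weighted sums of squared distances are minimized factor by factor. The mean of two equally weighted points is their midpoint. If several measures have the same mean, so does any mixture of them.

\begin{example}[Flat spaces]
One-dimensional distributions with the 2-Wasserstein metric, graph Laplacians with the Frobenius metric, and SPD matrices with a power metric are isometric to convex subsets of Hilbert spaces. Their weighted means are convex combinations.
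\end{example}

\begin{example}[Hadamard manifolds]
Suppose the sectional curvature lies in $[-\kappa,0]$. By Hessian comparison \citep{karcher77}, the Hessian of $\frac12d^2(\cdot,y)$ at distance at most $D$ from $y$ has eigenvalues in $[1,1+\sqrt\kappa D]$. The gradient of this function at $z$ is $-\log_zy$. Hence, if $z$ and the support of $P$ lie in a closed convex set of diameter at most $D$, then
\begin{equation}\label{eq:grad}
d(z,b(P))\le\Big\|\int\log_zy\,P(dy)\Big\|\le(1+\sqrt\kappa D)\,d(z,b(P)).
\end{equation}
This applies, with $\kappa=1$ for every $l$, to the space $\mathrm{Sym}_l^+$ of $l\times l$ SPD matrices with the affine-invariant metric $d(U,V)=\|\log(U^{-1/2}VU^{-1/2})\|_F$.
\end{example}

Throughout, $X=(X^{(1)},\dots,X^{(p)})$ is uniform on $[0,1]^p$. A \emph{model} is a measurable family of conditional laws $P_x$ of $Y$ given $X=x$, and its regression function is $m(x)=b(P_x)$. We call the model \emph{isometric} if
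\[d(m(x),m(x'))=\|x-x'\|\quad\text{for all }x,x'\in[0,1]^p.\]
Then $m$ maps segments to geodesics at constant speed. In a Hilbert space such an $m$ is affine, and for $p=1$ it is a geodesic regression function \citep{fletcher13}.

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and put $F_w=\sum_iw_id^2(\cdot,Y_i)$. For $w$ in the simplex $\Delta^{n-1}$, let $\mu(w)$ be the minimizer of $F_w$.

\begin{definition}[Representation error]
Let $\mathcal H_n=\mu(\Delta^{n-1})$. Let $\mathcal H_n^\pm$ be the set of all points that minimize $F_w$ over $\Omega$ for some $w\in\R^n$ with $\sum_iw_i=1$. Define
\[R_n(x)=\inf_{z\in\mathcal H_n}d^2(m(x),z),\qquad R_n^\pm(x)=\inf_{z\in\mathcal H_n^\pm}d^2(m(x),z).\]
\end{definition}

Clearly $R_n^\pm\le R_n$. Every E2M network with anchors $Y_1,\dots,Y_n$ has squared error at least $R_n(x)$ at $x$. By \eqref{eq:var}, its excess prediction risk is at least $\int R_n(x)\,dx$.

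We write $[J]=\{1,\dots,J\}$ and denote standard basis vectors by $\e_s$. Given $J$, put $h=1/J$ and $I_j=[(j-1)h,jh]$, and let $j(t)$ be the least $j\in[J]$ with $t\in I_j$. A \emph{cell} is one of the $J^p$ level sets of $x\mapsto(j(x_1),\dots,j(x_p))$. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $p$.

\section{Methodology}
Our sharp examples are products whose factors make incompatible demands on the weights. One factor is the simplex $\Delta^{M-1}\subset\R^M$, with output $\e_S$ for a uniform label $S\in[M]$. Its population mean is $\mathbf 1/M$. For $w\in\Delta^{n-1}$,
\begin{equation}\label{eq:simplex}
\Big\|\sum_iw_i\e_{S_i}-\mathbf 1/M\Big\|^2=\Big\|\sum_iw_i\e_{S_i}\Big\|^2-\frac1M\ge\|w\|_2^2-\frac1M.
\end{equation}
Accurate weights must therefore be spread over many observations. This is the standard example showing that Maurey's approximation lemma \citep{pisier81} is sharp. Our task is to build other factors that force accurate weights to concentrate on a few cells, although the regression function is linear.

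\subsection{A Space That Forces Local Weights}\label{sec:K}
Let $J\ge4$. Give $B=\R\times\R^J$ the Euclidean norm $\|(t,u)\|^2=t^2+h\sum_ku_k^2$. For $j\in[J]$ define a linear functional and a slab by
\[\ell_j(t,u)=t+h\sum_{k\le j}u_k,\qquad C_j=\ell_j^{-1}(I_j).\]
For each $(j,s)\in[J]\times[M]$, attach a copy of $C_j\times[0,1]$ to $B$ along $C_j\times\{0\}$, and call it the \emph{wall} $(j,s)$. Gluing Hadamard spaces along isometric closed convex subsets gives a Hadamard space in which the pieces embed isometrically \citep[Theorem II.11.1]{bridson99}. Let $\mathcal K$ be the closed ball of radius $2$ about the origin in the glued space. It is a compact Hadamard space.

For $t\in[0,1]$ put $g(t)=(t,0)\in B$. Let $y(t,s)\in\mathcal K$ be the point $(g(t),1)$ of the wall $(j(t),s)$. Two walls over the same slab form a copy of $C_j\times[-1,1]$. Therefore
\begin{equation}\label{eq:mid}
\text{the midpoint of }y(t,s)\text{ and }y(t',s')\text{ is }g\big(\tfrac{t+t'}2\big)\quad\text{if }j(t)=j(t')\text{ and }s\ne s'.
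\end{equation}

The idea is as follows. An output in a wall pulls the mean toward its slab with a force of constant size, as in the sticky means on open books of \citet{hotz13}. Slabs with nearby indices are about $h$ apart along $g$ and make an angle of about $\sqrt h$. They therefore meet at distance about $\sqrt h$ from $g$, and outputs from several slabs pull the mean there. On $B$, the \f objective will have the form of a support vector regression objective \citep{vapnik95} with a discrete Sobolev penalty.

\subsection{A Cone That Detects Negative Weights}
Let $G$ be the bipartite graph whose vertices are the labels $s\in[M]$ and the nonempty subsets $A\subset[M]$, with an edge of length $\pi/2$ whenever $s\in A$. Every cycle has length at least $2\pi$, so $G$ is CAT(1). The Euclidean cone over a CAT(1) space is CAT(0) \citep[Theorem II.3.14]{bridson99}. Let $\Gamma$ be the closed unit ball about the apex $o$ of this cone. It is a compact Hadamard space with metric
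\[d^2\big((\rho,\xi),(\rho',\xi')\big)=\rho^2+\rho'^2-2\rho\rho'\cos\min\{d_G(\xi,\xi'),\pi\}.\]
For distinct labels $s,s'$, the midpoint of $(1,s)$ and $(1,s')$ is $o$. The use of exponentially many directions, one of which fits any given sample, is in the spirit of lower bounds for stochastic convex optimization \citep{feldman16}.

\subsection{The Extremal Model}\label{sec:model}
Take $J=4\lceil n^{1/(p+1)}\rceil$ and $M=n^3$. Let $S$ be uniform on $[M]$ and independent of $X$. Set
\[\Omega_n=\mathcal K^p\times\Gamma\times\Delta^{M-1},\qquad Y=\big(y(X^{(1)},S),\dots,y(X^{(p)},S),\ (1,S),\ \e_S\big).\]
The diameter of $\Omega_n$ is at most $\sqrt{16p+6}\le5\sqrt p$. The uniform law on labels is a mixture of uniform laws on pairs of distinct labels. The two midpoint identities above therefore give
\[m(x)=\big(g(x_1),\dots,g(x_p),\ o,\ \mathbf 1/M\big),\]
so the model is isometric.

\subsection{A Building Block for SPD Matrices}\label{sec:spd}
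Realize hyperbolic space $\mathbb H^{q+1}$ as the upper sheet of $\{\zeta\in\R^2\times\R^q:\zeta^\top I_-\zeta=-1\}$, where $I_-=\mathrm{diag}(-1,1,\dots,1)$. Let $\gamma(t)=(\cosh t,\sinh t,0)$ and $\beta=\sinh(1)/\sqrt2$. For $t\in[0,1]$, a unit vector $v\in\R^q$ and a sign $\varepsilon$, define
\[\tilde y(t,v,\varepsilon)=\Big(\cosh(1)\gamma(t)+\varepsilon\beta\{\gamma'(t)+(0,0,v)\},\ \varepsilon v\Big)\in\mathbb H^{q+1}\times\R^q.\]
The hyperbolic components of $\tilde y(t,v,\pm1)$ lie at distance $1$ from $\gamma(t)$ in opposite directions. The midpoint of the two points is thus $(\gamma(t),0)$.

The map $\zeta\mapsto2\zeta\zeta^\top+I_-$ turns Lorentz transformations into congruences, which are isometries of $\mathrm{Sym}^+_{q+2}$. It sends $\gamma(0)$ to the identity and $\gamma(t)$ to a matrix with eigenvalues $e^{2t},e^{-2t},1,\dots,1$. Every pair of points can be moved to some $(\gamma(0),\gamma(t))$ by a Lorentz transformation. Hence the map embeds $\mathbb H^{q+1}$ in $\mathrm{Sym}^+_{q+2}$ and multiplies distances by $\sqrt8$. The map $u\mapsto\mathrm{diag}(e^{\sqrt8u_1},\dots,e^{\sqrt8u_q})$ does the same for $\R^q$. Using block diagonal matrices, any finite product of hyperbolic and Euclidean spaces, scaled by $\sqrt8$, is isometric to a closed convex subset of some $\mathrm{Sym}^+_l$. Means with nonnegative weights can therefore be computed in the product.

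\section{Theory}
We first record upper bounds, obtained by ordinary local averaging. We then state the matching lower bounds, which are the main results. All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:upper}
Let $\Omega$ be a Hadamard space of diameter at most $D$, and let $m$ be $L$-Lipschitz.
\begin{enumerate}
\item[(a)] If $\Omega$ is a convex subset of a Hilbert space and $m$ is affine, then $E[R_n(x)]\le C/n$ for $x\in[1/4,3/4]^p$.
\item[(b)] If $\Omega$ is a convex subset of a Hadamard manifold with sectional curvature at least $-\kappa$, then $E[R_n(x)]\le Cn^{-2/(p+2)}$ for all $x$.
\item[(c)] In every case, $E[R_n(x)]\le Cn^{-1/(p+1)}$ for all $x$.
\end{enumerate}
Here $C$ depends only on $p,D,L$ and, in (b), on $\kappa$.
\end{proposition}

Part (a) is sharp: for $Y=(X,\e_S)$ with $M=2n$, inequality \eqref{eq:simplex} gives $R_n\ge1/(2n)$. The sharpness of (c) rests on two deterministic lemmas.

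\begin{lemma}[Localization]\label{lem:local}
Let $t_1,\dots,t_n\in[0,1]$, let $s_1,\dots,s_n$ be distinct labels, and let $z\in\mathcal K$ be the mean of the points $y(t_i,s_i)$ with weights $w\in\Delta^{n-1}$. Suppose that
\[d(z,g(t))+\max_iw_i\le\eta\sqrt h\]
for some $t\in[0,1]$ and $\eta\le1/4$. Then there is an integer $j_0$ such that the indices $i$ with $j(t_i)\notin\{j_0,j_0+1\}$ have total weight at most $6\eta$.
\end{lemma}

\begin{lemma}[Negative weights]\label{lem:neg}
Let $s_1,\dots,s_n$ be distinct labels. Let $w\in\R^n$ satisfy $\sum_iw_i=1$, and put $\omega=\sum_i\max\{-w_i,0\}$. Every minimizer $z\in\Gamma$ of $\sum_iw_id^2(\cdot,(1,s_i))$ satisfies $d(z,o)\ge\min\{1,\omega\}$.
\end{lemma}

\begin{theorem}\label{thm:main}
For $n\ge n_0$, the isometric model on the compact Hadamard space $\Omega_n$ of Section~\ref{sec:model} satisfies
\[\inf_{x\in[0,1]^p}R_n^\pm(x)\ge c\,n^{-1/(p+1)}\]
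on an event of probability at least $1-1/n$.
\end{theorem}

Together with Proposition~\ref{prop:upper}(c), this shows that isometric regression functions are, in the worst case, as hard to represent as arbitrary Lipschitz ones. The dependence of the example on $n$ can be removed at a logarithmic cost.

\begin{corollary}\label{cor:fixed}
There are a compact Hadamard space and an isometric model on it, neither depending on $n$, such that almost surely, for all sufficiently large $n$,
\[\inf_{x\in[0,1]^p}R_n^\pm(x)\ge c\,n^{-1/(p+1)}(\log n)^{-2}.\]
\end{corollary}

A \emph{two-layer mean} is a weighted \f mean, with nonnegative weights, of finitely many points of $\mathcal H_n$. In a Hilbert space the second layer adds nothing. Here it removes $p$ from the exponent.

\begin{theorem}\label{thm:two}
In the model of Theorem~\ref{thm:main}, there is a two-layer mean $\hat m(x)$ whose weights depend only on $x,X_1,\dots,X_n$ and which satisfies, on the same event,
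\[\sup_{x\in[1/4,3/4]^p}d^2(\hat m(x),m(x))\le3\cdot4^p/n.\]
\end{theorem}

We now turn to SPD matrices. The next lemma takes the place of Lemma~\ref{lem:local}. Its coefficients are positive for both signs of the noise, so the weights cannot cancel the bias by favoring one sign.

\begin{lemma}\label{lem:hyp}
There is an absolute constant $c_0>0$ with the following property. Let $z$ be the mean of points $\tilde y(t_i,v_i,\varepsilon_i)$ with weights $w\in\Delta^{n-1}$, and let $t\in[0,1]$. Then there are numbers $\alpha_i\ge c_0$ such that
\[\Big\|\sum_iw_i\alpha_i(t_i-t)v_i\Big\|\le d\big(z,(\gamma(t),0)\big).\]
\end{lemma}

\begin{theorem}\label{thm:spd}
Let $\Omega$ be the closed ball of radius $7\sqrt p$ about the identity in $\mathrm{Sym}_l^+$, with the affine-invariant metric.
\begin{enumerate}
\item[(a)] For each $n\ge n_0$ there are $l\le Cn^{2/(p+2)}$ and an isometric model such that, with probability at least $1-1/n$,
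\[\inf_{x\in[0,1]^p}R_n(x)\ge c\,n^{-2/(p+2)}.\]
\item[(b)] For $l=6p$ there is an isometric model in which $P_x$ is uniform on two matrices that are analytic functions of $x$, and for which, for all $n$ and $x$,
\[R_n(x)\ge c\min_{i\le n}\|X_i-x\|^4\qquad\text{and}\qquad E[R_n(x)]\ge c\,n^{-4/p}.\]
\end{enumerate}
\end{theorem}

Part (b) uses a fixed space and smooth noise. For $p\ge5$ it already rules out the rate $1/n$ of the flat case.

\begin{remark}[Random anchors]
Suppose $K$ anchors are drawn uniformly without replacement from a larger training set. They form an independent sample of size $K$, so our bounds apply with $K$ in place of $n$, however much data is used to train the weights. This gives the last column of Table~\ref{tab:rates}. By contrast, $2^p$ freely placed anchors represent any isometric regression function exactly. Indeed, $m([0,1]^p)$ is a convex Euclidean cube, and one can use its vertices with multilinear weights.
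\end{remark}

\section{Discussion}
Universal approximation of the weights leaves an error that is determined by the anchors and the geometry. For isometric regression functions we have found its worst-case order in Hadamard spaces and for the affine-invariant metric. In both cases the number of random anchors needed for a given accuracy has an exponent that grows linearly with the input dimension. The examples suggest two changes to the architecture: learning the positions of the anchors, and stacking \f mean layers. We have proved the benefit of a second layer only for the extremal model.

The two sharp examples have output dimension growing with $n$, and their conditional laws jump between cells. Some roughness of the laws is necessary in Theorem~\ref{thm:main}, by the upper bound of \citet{schoetz26}. Theorem~\ref{thm:spd}(b) has neither feature, but we do not claim that its exponent is the worst possible for a fixed matrix size. We also leave open whether Theorem~\ref{thm:spd}(a) extends to real weights, and what the worst-case order is for two or more layers.

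\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}
\begin{proof}
Let $Q\subset[0,1]^p$ be a cube of side $h$ containing $x$. In this proof $h\in(0,1]$ is arbitrary. Let $N$ be the number of inputs in $Q$. Let $\hat m\in\mathcal H_n$ be the equally weighted mean of the corresponding outputs, with $\hat m=Y_1$ if $N=0$. Given $N\ge1$, these outputs $Z_1,\dots,Z_N$ are independent with law $\bar P=h^{-p}\int_QP_{x'}\,dx'$. Since $N$ is binomial,
\begin{equation}\label{eq:bin}
E[1/\max\{N,1\}]\le2E[1/(N+1)]\le2/(nh^p).
\end{equation}
The squared error is at most $D^2$ when $N=0$. We now condition on $N\ge1$.

(a) Center $Q$ at $x$ and take $h=1/2$. Then $\bar P$ has mean $m(x)$, so the conditional expected squared error is at most $D^2/N$. Apply \eqref{eq:bin}.

(b) The second inequality in \eqref{eq:grad} gives $\|\int\log_{m(x)}y\,P_{x'}(dy)\|\le(1+\sqrt\kappa D)L\sqrt p\,h$ for $x'\in Q$. The first gives $d(\hat m,m(x))\le\|N^{-1}\sum_i\log_{m(x)}Z_i\|$. The conditional expected squared error is thus at most $(1+\sqrt\kappa D)^2L^2ph^2+D^2/N$. Apply \eqref{eq:bin} with $h=n^{-1/(p+2)}$.

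(c) Let $\Phi_{x'}=\int d^2(\cdot,y)P_{x'}(dy)$, let $\bar\Phi$ be its average over $x'\in Q$, and put $b=b(\bar P)$. Each $\Phi_{x'}$ is $2D$-Lipschitz and is minimized at $m(x')$. Hence $\Phi_{x'}(m(x))\le\Phi_{x'}(b)+2DL\sqrt p\,h$. Averaging and using \eqref{eq:var} gives $d^2(m(x),b)\le2DL\sqrt p\,h$.

The fluctuation is bounded by the known stability argument \citep{escande24,schoetz26}. Let $\hat m'$ be the mean after $Z_1$ is replaced by an independent copy. By \eqref{eq:con}, $d(\hat m,\hat m')\le D/N$. Therefore
\[E\bar\Phi(\hat m)=Ed^2(\hat m',Z_1)\le E\Big[\frac1N\sum_id^2(\hat m,Z_i)\Big]+\frac{2D^2}N\le\bar\Phi(b)+\frac{2D^2}N.\]
By \eqref{eq:var}, $Ed^2(\hat m,b)\le2D^2/N$. The conditional expected squared error is at most $4DL\sqrt p\,h+4D^2/N$. Apply \eqref{eq:bin} with $h=n^{-1/(p+1)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
Write $y_i=y(t_i,s_i)$, $j_i=j(t_i)$, $\bar w=\max_iw_i$ and $F=\sum_iw_id^2(\cdot,y_i)$. Since $\mathcal K$ is closed and convex, $z$ minimizes $F$ over the whole glued space.

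\emph{Step 1: the objective on $B$.} We claim that for $f\in B$,
\begin{equation}\label{eq:dist}
d^2(f,y_i)=1+\|f-g(t_i)\|^2+2\psi_i(\ell_{j_i}(f)),
\end{equation}
where $\psi_i$ is convex, vanishes on $I_{j_i}$, has a constant slope at most $-1/2$ to the left of $I_{j_i}$, and has a constant slope at least $1/2$ to the right.

Put $j=j_i$. If $f\in C_j$, then $f$ and $y_i$ lie in one wall, and \eqref{eq:dist} is the Pythagorean theorem. Suppose $f\notin C_j$. The functional $\ell_j$ has norm $\nu=\sqrt{1+jh}\in[1,\sqrt2]$. The union of $B$ and the wall of $y_i$ is the product of $\ker\ell_j$ with a space $T$. This space is a line to which a rectangle of height $1$ is attached along an interval of length $h/\nu$. Let $\bar t$ be the endpoint of $I_j$ nearest to $\ell_j(f)$, and put
\[\delta=|\ell_j(f)-\bar t|/\nu,\qquad a=|\bar t-t_i|/\nu\le h.\]
In $T$, the shortest path from $f$ to $y_i$ runs along the line to a corner of the rectangle and then crosses the rectangle. Its squared length is
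\[\big(\delta+\sqrt{1+a^2}\big)^2=1+(\delta+a)^2+2\delta\big(\sqrt{1+a^2}-a\big).\]
Here $\delta+a$ is the length of the component of $f-g(t_i)$ orthogonal to $\ker\ell_j$. Adding the squared distance in $\ker\ell_j$ gives \eqref{eq:dist}. The absolute slope of $\psi_i$ is $(\sqrt{1+a^2}-a)/\nu\ge(1-h)/\sqrt2>1/2$, because $h\le1/4$.

By \eqref{eq:dist}, the restriction of $F$ to $B$ is $\|\cdot\|^2$ plus a convex function. It has a unique minimizer $f^*=(t^*,u)$, and $F(f)\ge F(f^*)+\|f-f^*\|^2$ on $B$.

\emph{Step 2: reduction to $f^*$.} If $z\in B$, then $z=f^*$. Otherwise $z=(f,\tau)$ lies in one wall, at height $\tau>0$. A shortest path from $z$ to a point $y$ of $B$ or of another wall passes through some point $f'$ at the foot of the wall of $z$. Hence
\begin{equation}\label{eq:height}
d^2(z,y)=\Big(\sqrt{\tau^2+\|f-f'\|^2}+d(f',y)\Big)^2\ge\tau^2+d^2(f,y).
\end{equation}
The labels are distinct, so at most one $y_i$ lies in the wall of $z$. For that point, $d^2(z,y_i)=d^2(f,y_i)+\tau^2-2\tau$. It follows that
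\[F(f^*)\ge F(z)\ge F(f)+\tau^2-2\tau\bar w\ge F(f^*)+\|f-f^*\|^2-\bar w^2,\]
so $\|f-f^*\|\le\bar w$. Also $\|f-g(t)\|\le d(z,g(t))$ by \eqref{eq:height}. In both cases, then, $\|f^*-g(t)\|\le\eta\sqrt h$. By the definition of the norm,
\[|u_k|\le\eta\quad\text{for all }k.\]

\emph{Step 3: first-order conditions.} By the sum rule for subdifferentials, there are $\sigma_i\in\partial\psi_i(\ell_{j_i}(f^*))$ such that
\begin{equation}\label{eq:foc}
\sum_{i:\,j_i\ge k}w_i\sigma_i=-u_k\quad\text{for all }k\in[J].
\end{equation}
Set $u_k=0$ for $k>J$, so that \eqref{eq:foc} holds for every $k\ge1$. The numbers $\chi_j=\ell_j(f^*)-jh$ satisfy $\chi_{j+1}-\chi_j=h(u_{j+1}-1)\le-3h/4$. Let $j_0$ be the least $j\in[J]$ with $\chi_j\le0$, or $J+1$ if there is none.

If $j_i<j_0$, then $\ell_{j_i}(f^*)$ lies strictly to the right of $I_{j_i}$, so $\sigma_i\ge1/2$. If $j_i\ge j_0+2$, then $\chi_{j_i}\le-3h/2$. In this case $\ell_{j_i}(f^*)$ lies strictly to the left of $I_{j_i}$, so $\sigma_i\le-1/2$. Now \eqref{eq:foc} gives
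\[\sum_{i:\,j_i<j_0}w_i\le2(u_{j_0}-u_1)\le4\eta,\qquad\sum_{i:\,j_i\ge j_0+2}w_i\le2u_{j_0+2}\le2\eta.\qedhere\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:neg}}
\begin{proof}
We may assume $\omega>0$. At $(\rho,\xi)$ the objective equals $1+\rho^2-2\rho\phi(\xi)$, where
\[\phi(\xi)=\sum_iw_i\cos\min\{d_G(\xi,s_i),\pi\}.\]
The set $A=\{s_i:w_i\ge0\}$ is nonempty, so it is a vertex of $G$. Its distance from $s_i$ is $\pi/2$ if $w_i\ge0$ and at least $3\pi/2$ otherwise. Thus $\phi(A)=\omega$, and $\phi^*=\max_G\phi\ge\omega>0$. The minimum of the objective is then less than $1$. Every minimizer therefore has $\rho>0$, hence $\phi(\xi)=\phi^*$ and $\rho=\min\{1,\phi^*\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\lambda=nh^p$ be the expected number of inputs in a cell. The choice of $J$ gives
\[h\ge\tfrac18n^{-1/(p+1)},\qquad8^{-p}n^{1/(p+1)}\le\lambda\le4^{-(p+1)}/h.\]
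Let $\mathcal E$ be the event that the labels $S_1,\dots,S_n$ are distinct and that every cell contains between $\lambda/2$ and $2\lambda$ inputs. By the union and Chernoff bounds,
\[P(\mathcal E^c)\le n^2/(2M)+2J^pe^{-\lambda/8}.\]
Choose $n_0\ge2$ so that, for $n\ge n_0$, this is at most $1/n$ and $\lambda\ge4$. The rest of the argument is deterministic on $\mathcal E$. Fix any $x\in[0,1]^p$.

\emph{Nonnegative weights.} Let $w\in\Delta^{n-1}$ and $r=d(\mu(w),m(x))$. We claim that
\begin{equation}\label{eq:pos}
r>\sqrt h/(36p).
\end{equation}
Suppose not. Since $\|w\|_2^2\ge1/n\ge2/M$, inequality \eqref{eq:simplex} gives $\|w\|_2^2\le2r^2<h$. In particular $r+\max_iw_i\le3r\le\sqrt h/(12p)$. Apply Lemma~\ref{lem:local} with $\eta=1/(12p)$ in each of the $p$ copies of $\mathcal K$. Each application excludes weight at most $1/(2p)$. So weight at least $1/2$ falls on a union of at most $2^p$ cells, which contains at most $2^{p+1}\lambda$ inputs. By the Cauchy--Schwarz inequality,
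\[\|w\|_2^2\ge\frac1{2^{p+3}\lambda}\ge2^{p-1}h\ge h.\]
This contradiction proves \eqref{eq:pos}.

\emph{Real weights.} Let $z$ minimize $F_w$, where $\sum_iw_i=1$, and put $r=d(z,m(x))$. We may assume $r<1$. The $\Gamma$ component of $z$ minimizes the corresponding part of $F_w$. Lemma~\ref{lem:neg} therefore shows that the total negative weight satisfies $\omega\le r$.

Define $v\in\Delta^{n-1}$ by $v_i=\max\{w_i,0\}/(1+\omega)$, and put $D=5\sqrt p$. The function $(1+\omega)F_v-F_w$ is $2D\omega$-Lipschitz. By \eqref{eq:var},
\[0\ge F_w(z)-F_w(\mu(v))\ge(1+\omega)\,d^2(z,\mu(v))-2D\omega\,d(z,\mu(v)).\]
Thus $d(z,\mu(v))\le2Dr$. Applying \eqref{eq:pos} to $v$ gives $(1+2D)r>\sqrt h/(36p)$. Hence $r^2\ge cn^{-1/(p+1)}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fixed}}
\begin{proof}
Choose $k_0$ with $2^{k_0}\ge n_0$. For $k\ge k_0$ let $a_k=a/k$, where $a$ is chosen so that $\sum_ka_k^2=1$. Give $\prod_{k\ge k_0}\Omega_{2^k}$ the metric defined by $d^2=\sum_ka_k^2d_k^2$, where $d_k$ is the metric of $\Omega_{2^k}$. The factors are compact and have uniformly bounded diameters, so the product is compact. It is Hadamard because the CAT(0) midpoint inequality can be summed over the factors.

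Generate all components of $Y$ from the same $X$, with independent labels. Means are computed factor by factor and $\sum_ka_k^2=1$, so the model is isometric. By the Borel--Cantelli lemma, almost surely for all large $k$, the conclusion of Theorem~\ref{thm:main} holds in factor $k$ for the first $2^k$ observations. If $2^{k-1}<n\le2^k$, extend any weight vector in $\R^n$ by zeros. Factor $k$ then gives $\inf_xR_n^\pm(x)\ge a_k^2\,c\,2^{-k/(p+1)}$, which has the stated order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{proof}
Within each cell, pair the observations in the order of their indices, leaving at most one unpaired. For a pair $\iota$, let $\bar X_\iota$ be the midpoint of the inputs and $Z_\iota\in\mathcal H_n$ the midpoint of the outputs. This is the first layer.

Since $4$ divides $J$, each of the $2^p$ corner cubes of side $1/4$ is a union of cells, up to its boundary. Let $T_v$ be the set of pairs from the cells at corner $v$. If some $T_v$ is empty, put $\hat m(x)=Y_1$. On $\mathcal E$, each cell contains at least $\lambda/2\ge2$ inputs and so at least $\lambda/6$ pairs. Hence $|T_v|\ge n/(6\cdot4^p)$.

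Let $\xi_v$ be the average of $\bar X_\iota$ over $T_v$, and let $x\in[1/4,3/4]^p$. Every closed orthant contains one of the vectors $\xi_v-x$. No hyperplane can therefore strictly separate $x$ from all the $\xi_v$, so $x=\sum_v\pi_v\xi_v$ for some probability vector $\pi$. Take the one of least Euclidean norm. The second layer gives weight $\pi_v/|T_v|$ to $Z_\iota$ for each $\iota\in T_v$.

On $\mathcal E$, by \eqref{eq:mid} and the midpoint identity in $\Gamma$, the point $Z_\iota$ agrees with $m(\bar X_\iota)$ in every factor except the simplex. Means of points on the segment $g([0,1])$ are ordinary averages. So $\hat m(x)$ agrees with $m(x)$ in the same factors. Its simplex component is $\sum_ia_i\e_{S_i}$, where $a\in\Delta^{n-1}$ and $\max_ia_i\le3\cdot4^p/n$. The labels are distinct, so
\[d^2(\hat m(x),m(x))=\|a\|_2^2-1/M\le\max_ia_i\le3\cdot4^p/n.\qedhere\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hyp}}
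\begin{proof}
Write $z_0=(\gamma(t),0)$ and $\tilde y_i=\tilde y(t_i,v_i,\varepsilon_i)=(\zeta_i,\varepsilon_iv_i)$. Put $\delta_i=t_i-t\in[-1,1]$ and $\rho_i=d(\gamma(t),\zeta_i)\le2$. Define $\theta$ on $[1,\infty)$ by
\[\theta(r)=\int_0^\infty\frac{ds}{r+\cosh s},\qquad\text{so that}\qquad\theta(\cosh\rho)=\frac\rho{\sinh\rho}.\]
The integral shows that $-\theta'\ge c_1$ on $[1,\cosh2]$ for an absolute constant $c_1>0$. The logarithm map is
\[\log_{z_0}\tilde y_i=\big(\theta(\cosh\rho_i)\{\zeta_i-\cosh(\rho_i)\gamma(t)\},\ \varepsilon_iv_i\big).\]

A tangent vector at $z_0$ has the form $(a\gamma'(t)+(0,0,u),\,u')$ and has squared norm $a^2+\|u\|^2+\|u'\|^2$. Let $\Lambda$ be the linear map sending it to $u'/\sqrt2-u\in\R^q$. Then $\|\Lambda\|\le2$. Since $\beta\theta(\cosh1)=1/\sqrt2$,
\[\Lambda\log_{z_0}\tilde y_i=\varepsilon_i\beta\{\theta(\cosh1)-\theta(\cosh\rho_i)\}\,v_i.\]
Next, $\cosh\rho_i=-\zeta_i^\top I_-\gamma(t)=\cosh(1)\cosh\delta_i+\varepsilon_i\beta\sinh\delta_i$. Therefore
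\[\varepsilon_i(\cosh\rho_i-\cosh1)=\sinh(\delta_i)\,\{\beta+\varepsilon_i\cosh(1)\tanh(\delta_i/2)\}.\]
The factor in braces exceeds $1/10$, because $\beta>0.83$ and $\cosh(1)\tanh(1/2)<0.72$. By the mean value theorem and the inequality $\sinh(\delta)/\delta\ge1$,
\[\Lambda\log_{z_0}\tilde y_i=\alpha_i'\delta_iv_i\quad\text{for some }\alpha_i'\ge\beta c_1/10.\]
This also holds when $\delta_i=0$, since both sides then vanish.

All the $\tilde y_i$ lie in the ball of radius $\sqrt5$ about $z_0$. This ball is convex and has diameter less than $5$. By \eqref{eq:grad} with $\kappa=1$,
\[\Big\|\sum_iw_i\alpha_i'\delta_iv_i\Big\|\le2\Big\|\sum_iw_i\log_{z_0}\tilde y_i\Big\|\le12\,d(z,z_0).\]
Take $\alpha_i=\alpha_i'/12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spd}}
\begin{proof}
We work in a product of hyperbolic and Euclidean spaces and then apply the embedding of Section~\ref{sec:spd}. Let $\varepsilon$ be a uniform sign independent of $X$. In both parts the output has the $p$ components
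\[\tilde y\big(X^{(a)}/\sqrt8,\ v(X^{(a)}),\ \varepsilon\big),\qquad a\in[p],\]
for a function $v$ from $[0,1]$ to the unit sphere of $\R^q$. In part (a) it has one more component, $\e_S\in\R^M$, where $S$ is an independent uniform label. The conditional mean of component $a$ is $(\gamma(x_a/\sqrt8),0)$, so the embedded model is isometric. The embedded outputs lie within $\sqrt{8(5p+1)}\le7\sqrt p$ of the identity.

Fix $x$ and $w\in\Delta^{n-1}$. Let $r$ be the distance from $\mu(w)$ to $m(x)$ in $\mathrm{Sym}_l^+$. Multiplying the inequality of Lemma~\ref{lem:hyp} by $\sqrt8$ gives, for each $a\in[p]$, numbers $\alpha_i\ge c_0$ with
\begin{equation}\label{eq:spd}
\Big\|\sum_iw_i\alpha_i\,(X_i^{(a)}-x_a)\,v(X_i^{(a)})\Big\|\le r.
\end{equation}

(a) Take $q=J=\lceil n^{1/(p+2)}\rceil$ and $v(t)=\e_{j(t)}$. Put $\lambda=nh^p$, $N=2\cdot3^p\lambda$ and $M=\lceil8N\rceil$. Then $2^{-p}n^{2/(p+2)}\le\lambda\le n^{2/(p+2)}$, and the matrix size is $l=p(2J+2)+M\le Cn^{2/(p+2)}$. For $n\ge n_0$, with probability at least $1-J^pe^{-\lambda/3}\ge1-1/n$, every cell contains at most $2\lambda$ inputs. We work on this event.

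Fix $a$, and write $j_0=j(x_a)$ and $j_i=j(X_i^{(a)})$. The vector
\[u=\sum_{j\in[J]:\,|j-j_0|\ge2}\frac{\e_j}{j-j_0}\]
has norm at most $2$. If $|j_i-j_0|\ge2$, then $(X_i^{(a)}-x_a)/(j_i-j_0)\ge h/2$. Taking the inner product with $u$ in \eqref{eq:spd} gives
\[\sum_{i:\,|j_i-j_0|\ge2}w_i\le\frac{4r}{c_0h}.\]
Suppose $r\le c_0h/(8p)$. Summing over $a$ shows that weight at least $1/2$ falls on at most $3^p$ cells, and so on at most $N$ observations. Then $\|w\|_2^2\ge1/(4N)$, and \eqref{eq:simplex} gives $r^2\ge8\{1/(4N)-1/M\}\ge1/N$. In all cases,
\[r^2\ge\min\{c_0^2h^2/(8p)^2,\ 1/N\}\ge c\,n^{-2/(p+2)}.\]

(b) Take $q=2$ and $v(t)=(\cos t,\sin t)$. Each component uses one $4\times4$ block and one $2\times2$ block, so $l=6p$. Both values of the output are analytic in $x$. Take the inner product with $(-\sin x_a,\cos x_a)$ in \eqref{eq:spd}. Since $\delta\sin\delta\ge\delta^2/2$ on $[-1,1]$, we obtain
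\[r\ge\frac{c_0}2\sum_iw_i(X_i^{(a)}-x_a)^2.\]
Averaging over $a$ gives $r\ge\frac{c_0}{2p}\min_i\|X_i-x\|^2$, which proves the first bound. For $\delta=\frac12(2n)^{-1/p}$, the union bound gives $P(\min_i\|X_i-x\|\le\delta)\le n(2\delta)^p=1/2$. The second bound follows.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bridson and Haefliger(1999)]{bridson99} M.~R. Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem[Escande(2024)]{escande24} P.~Escande. On the concentration of the minimizers of empirical risks. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem[Feldman(2016)]{feldman16} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem[Fletcher(2013)]{fletcher13} P.~T. Fletcher. Geodesic regression and the theory of least squares on Riemannian manifolds. \emph{Int. J. Comput. Vis.}, 105, 2013.
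\bibitem[Hein(2009)]{hein09} M.~Hein. Robust nonparametric regression with metric-space valued output. In \emph{Advances in Neural Information Processing Systems}, 2009.
\bibitem[Hotz et~al.(2013)]{hotz13} T.~Hotz, S.~Huckemann, H.~Le, et~al. Sticky central limit theorems on open books. \emph{Ann. Appl. Probab.}, 23, 2013.
\bibitem[Iao et~al.(2025)]{iao25} S.~I. Iao, Y.~Zhou, and H.-G. M\"uller. Deep \f regression. \emph{J. Amer. Statist. Assoc.}, 2025.
\bibitem[Karcher(1977)]{karcher77} H.~Karcher. Riemannian center of mass and mollifier smoothing. \emph{Comm. Pure Appl. Math.}, 30, 1977.
\bibitem[Kim et~al.(2025)]{kim25} K.~Kim, Y.~Chen, and P.~Dubey. DFNN: A deep \f neural network framework for learning metric-space-valued responses. Preprint, 2025.
\bibitem[Kleiner(1999)]{kleiner99} B.~Kleiner. The local structure of length spaces with curvature bounded above. \emph{Math. Z.}, 231, 1999.
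\bibitem[Matabuena et~al.(2026)]{matabuena26} M.~Matabuena, X.~Luo, and O.~H. Madrid Padilla. Deep learning for random objects in metric spaces: Beyond manifold assumptions. arXiv:2610.31328, 2026.
\bibitem[McCormack and Hoff(2022)]{mccormack22} A.~McCormack and P.~Hoff. The Stein effect for \f means. \emph{Ann. Statist.}, 50, 2022. arXiv:2009.09101.
\bibitem[Nye et~al.(2017)]{nye17} T.~M.~W. Nye, X.~Tang, G.~Weyenberg, and R.~Yoshida. Principal component analysis and the locus of the \f mean in the space of phylogenetic trees. \emph{Biometrika}, 104, 2017.
\bibitem[Pennec(2018)]{pennec18} X.~Pennec. Barycentric subspace analysis on manifolds. \emph{Ann. Statist.}, 46, 2018.
\bibitem[Petersen and M\"uller(2019)]{petersen19} A.~Petersen and H.-G. M\"uller. \f regression for random objects with Euclidean predictors. \emph{Ann. Statist.}, 47, 2019.
\bibitem[Pisier(1981)]{pisier81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
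\bibitem[Qiu et~al.(2024)]{qiu24} R.~Qiu, Z.~Yu, and R.~Zhu. Random forest weighted local \f regression with random objects. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem[Sch\"otz(2022)]{schoetz22} C.~Sch\"otz. Nonparametric regression in nonstandard spaces. \emph{Electron. J. Stat.}, 16, 2022. arXiv:2012.13332.
\bibitem[Sch\"otz(2026)]{schoetz26} C.~Sch\"otz. Weighted power \f means in metric spaces with curvature bounded above. arXiv:2610.00501, 2026.
\bibitem[Stone(1982)]{stone82} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.
\bibitem[Sturm(2003)]{sturm03} K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.}, 338, 2003.
\bibitem[Vapnik(1995)]{vapnik95} V.~N. Vapnik. \emph{The Nature of Statistical Learning Theory}. Springer, 1995.
\bibitem[Yuan and Xia(2026)]{yuan26} W.~Yuan and Y.~Xia. Barycentric DeepONet for regression with functional predictors and metric-space-valued functional responses. arXiv:2612.07111, 2026.
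\bibitem[Zhou et~al.(2026)]{zhou26} Y.~Zhou, S.~I. Iao, and H.-G. M\"uller. End-to-end deep learning for predicting metric space-valued outputs. \emph{J. Mach. Learn. Res.}, 27, 2026. arXiv:2509.23544.
\end{thebibliography}

\end{document}
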